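# Maximizing Sum Rate and Minimizing MSE over Power and Beamformers on Multiuser Downlink: Exact Conditioning Thresholds and a Fast Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the weighted sum MSE and maximize the weighted sum rate jointly over powers and linear beamformers, in a multiuser downlink with linearly independent channels and a total power constraint. Suppose that the channel matrix has condition number at most $\chi$ after its columns are rescaled, and that the weights differ by a factor of at most $\omega$. We show that, at every SNR, the MSE problem is convex in the virtual uplink powers if $(\chi-1)(\sqrt\omega-1)\le2$, and the rate problem is convex in these powers if $\chi\le1+1/\sqrt{2\omega}$. Both thresholds are exact: for every fixed pair $(\chi,\omega)$ beyond its threshold, the problem is NP-hard. Strictly inside the thresholds, a water-filling algorithm converges geometrically to the global optimum. Started from equal powers, with weights summing to one, its error bound is independent of the SNR, the path losses, and the numbers of users and antennas.

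*Index Terms*— Beamforming, Power control, Sum rate, MMSE, Duality, Convexity, Computational complexity.

## I. Introduction

We consider a Multiple-Input-Single-Output (MISO) downlink in which a base station with full channel knowledge serves several users by linear beamforming under a total power constraint. The weighted sum mean squared error (MSE) and the weighted sum rate are nonconvex in the powers and beamformers. We ask when they can nevertheless be optimized globally and efficiently.

Tan, Chiang and Srikant [1, Theorems 4–8] give an answer for *fixed* beamformers. Their fixed-point algorithms apply when a matrix formed from the cross gains and the noise has a nonnegative quasi-inverse. If all cross gains are positive, this condition fails at high SNR [1, Lemma 3]. For joint optimization with general weights, their guarantees require a starting point near the optimum [1, Theorems 10–11]. Later work developed related convex relaxations [2], inverse Z-matrix conditions for a convex rate region [3], and a globally convergent method under such convexity [4]. These matrix conditions concern interference that is affine in the powers, which in our model means fixed beamformers.

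For the joint problem, the WMMSE method [5], [6] finds stationary points. It reaches an $\epsilon$-near stationary point in $O(1/\epsilon^2)$ iterations and may slow down at high SNR [7]. Branch and bound finds a global optimum without a polynomial time guarantee [8]. The *unweighted* sum MSE is convex in the virtual uplink [9]. The MSE region is convex for two users, but can be nonconvex for three [10]. Sum rate maximization is NP-hard for interference channels with individual power constraints [11], [12].

We extend the global guarantee of [1] to joint optimization at every SNR, under a condition on the channels and weights that we show to be exact. Let $\chi$ bound the condition number of the column-scaled channel matrix, and let $\omega$ bound the ratio of the weights.

| Joint problem | Convex in the uplink and polynomial-time solvable | NP-hard |
|---|---|---|
| Weighted sum MSE | $(\chi-1)(\sqrt\omega-1)\le2$ | $(\chi-1)(\sqrt\omega-1)>2$ |
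| Weighted sum rate | $\chi\le1+1/\sqrt{2\omega}$ | $\chi>1+1/\sqrt{2\omega}$ |

Exactness is meant in the worst case over each class, so individual instances beyond a threshold may be easy. Our hypothesis does not contain that of [1], which allows arbitrary weights and more users than antennas. Our algorithm runs at the base station and is not distributed.

We use uplink-downlink duality [13], [14] and the analysis of relatively smooth functions [15], [16]. The convexity result for the MSE rests on Strang's criterion for Jordan products [17]. To our knowledge, the curvature inequality for the sum rate and the two matching hardness results are new.

Section II gives the model and Section III the virtual uplink. Sections IV and V establish the two thresholds. Section VI presents the algorithm, Section VII gives examples, and Section VIII concludes. The proofs are in the Appendix.

We write $(\cdot)^\dagger$ for the conjugate transpose, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product, $e_l$ for the $l$th unit vector, and $[t]^+=\max\{t,0\}$. Vector inequalities are componentwise.

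## II. System Model

There are $N$ transmit antennas and $L\le N$ single-antenna users. The channels $h_l\in\mathbb C^N$ are normalized to unit noise power, and $H=[h_1\ \cdots\ h_L]$ has rank $L$. With powers $p$ and beamformers $U=[u_1\ \cdots\ u_L]$,
$$\mathsf{SIR}_l(p,U)=\frac{p_l|h_l^\dagger u_l|^2}{1+\sum_{j\ne l}p_j|h_l^\dagger u_j|^2}.$$
The pair $(p,U)$ is *feasible* if $p\ge0$, $\mathbf 1^\top p\le\bar P$ and $\|u_l\|=1$ for all $l$. The weights form a positive probability vector $w$ with largest entry $\bar w$. Put
$$A=(H^\dagger H)^{-1},\qquad v_l=1/\|h_l\|^2 .$$

**Definition 1:** For $\chi,\omega\ge1$, an instance belongs to $\mathcal C(\chi,\omega)$ if $\bar w\le\omega\min_lw_l$ and $D\preceq A\preceq\chi^2D$ for some positive diagonal matrix $D$.

The second condition says that some column scaling of $H$ has $\sigma_{\max}/\sigma_{\min}\le\chi$. It restricts only the directions of the channels. Their norms and $\bar P>0$ are arbitrary.

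## III. The Virtual Uplink

For uplink powers $q\ge0$, let $Q=\mathrm{diag}(q)$ and define
$$K=(A+Q)^{-1}=H^\dagger(I+HQH^\dagger)^{-1}H,\qquad \frac1{s_l}=h_l^\dagger\Big(I+\sum_{j\ne l}q_jh_jh_j^\dagger\Big)^{-1}h_l .$$
The linear MMSE receiver gives user $l$ the SIR $\gamma_l(q)=q_l/s_l$ and the MSE $M_l(q)=1/(1+\gamma_l(q))$. By the Sherman–Morrison formula,
$$K_{ll}=\frac1{q_l+s_l},\qquad M_l=s_lK_{ll}=1-q_lK_{ll}=(AK)_{ll}.\tag{1}$$
Let $\mathcal Q=\{q\ge0:\mathbf 1^\top q=\bar P\}$.

**Lemma 1 (Uplink-downlink duality [13], [14]):** For every feasible $(p,U)$, some $q\in\mathcal Q$ satisfies $\gamma(q)\ge\mathsf{SIR}(p,U)$. Conversely, given $q\in\mathcal Q$, let $u_l$ be the normalization of $(I+HQH^\dagger)^{-1}h_l$. Then the linear system
$$p_l|h_l^\dagger u_l|^2=\gamma_l(q)\Big(1+\sum_{j\ne l}p_j|h_l^\dagger u_j|^2\Big),\qquad l=1,\dots,L,$$
is nonsingular, and its solution satisfies $p\ge0$ and $\mathbf 1^\top p=\bar P$.

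Each of our problems therefore reduces to minimizing a function $f$ over $\mathcal Q$. We compare $f$ with its unweighted interference-free counterpart $\phi$. For a margin $\Delta\ge0$ specified below, we prove
$$\mu c\,\nabla^2\phi(q)\preceq\nabla^2f(q)\preceq c\,\nabla^2\phi(q)\quad\forall\,q\ge0,\qquad c=2\chi^2\bar w,\quad \mu=\frac{\Delta}{2\omega\chi^8}.\tag{2}$$

## IV. Weighted Sum MSE Minimization

### A. Problem statement

The problem is
$$\text{minimize}\quad\sum_l\frac{w_l}{1+\mathsf{SIR}_l(p,U)}\quad\text{over feasible }(p,U).\tag{3}$$
Here we take
$$f(q)=\sum_lw_lM_l(q),\qquad\phi(q)=\sum_l\frac{v_l}{q_l+v_l},\qquad\Delta=1-\frac{(\chi^2-1)(\omega-1)}{4\chi\sqrt\omega}.\tag{4}$$
The condition $\Delta\ge0$ is equivalent to $(\chi\sqrt\omega-1)^2\le(\chi+\sqrt\omega)^2$, and hence to $(\chi-1)(\sqrt\omega-1)\le2$.

### B. Exact threshold

**Theorem 1:** If $(\chi-1)(\sqrt\omega-1)\le2$, then every instance in $\mathcal C(\chi,\omega)$ satisfies (2) with the choices (4). In particular, $f$ is convex.

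**Theorem 2:** Fix $\chi,\omega\ge1$ with $(\chi-1)(\sqrt\omega-1)>2$. It is NP-hard to compute the optimal value of (3) on $\mathcal C(\chi,\omega)$ within additive error $L^{-10}$. This holds even for real rational data with every $\bar P\|h_l\|^2$ bounded by a polynomial in $L$.

**Remark 1:** The case $\omega=1$ recovers the known convexity of the unweighted sum MSE [9]. By Theorem 2, any fixed spread of the weights makes the problem on unrestricted channels NP-hard.

## V. Weighted Sum Rate Maximization

### A. Problem statement

The problem is
$$\text{maximize}\quad\sum_lw_l\log(1+\mathsf{SIR}_l(p,U))\quad\text{over feasible }(p,U).\tag{5}$$
We minimize the negative of the rate, and take
$$f(q)=\sum_lw_l\log M_l(q),\qquad\phi(q)=\sum_l\log\frac{v_l}{q_l+v_l},\qquad\Delta=1-2\omega(\chi-1)^2.\tag{6}$$

### B. Exact threshold

**Theorem 3:** If $\chi\le1+1/\sqrt{2\omega}$, then every instance in $\mathcal C(\chi,\omega)$ satisfies (2) with the choices (6). In particular, the weighted sum rate is concave in $q$.

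**Theorem 4:** Fix $\omega\ge1$ and $\chi>1+1/\sqrt{2\omega}$. It is NP-hard to compute the optimal value of (5) on $\mathcal C(\chi,\omega)$ within additive error $L^{-10}$. This holds even for real rational data with every $\bar P\|h_l\|^2$ bounded by a polynomial in $L$.

**Remark 2:** For the ordinary sum rate, the threshold is $\chi=1+1/\sqrt2$. Theorems 1 and 3 hold on the closed orthant, so the convex problems also decide which users are switched off.

## VI. Global Optimization

In this section, $f$, $\phi$ and $\Delta$ refer to either (4) or (6).

### A. Global optimality

**Corollary 1:** Let the instance belong to $\mathcal C(\chi,\omega)$ with $\Delta\ge0$. Every local optimum of the joint problem, in the precoding vectors $\hat w_l=\sqrt{p_l}\,u_l$, is global. For rational data, an $\epsilon$-optimal $q$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.

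### B. Fast algorithm

The following algorithm uses only the constant $c$ of (2) and needs no stepsize search.

**Algorithm 1 (Priced water-filling):** Start from $q(0)\in\mathcal Q$.

1) At $q=q(k)$, set $\nu_l=w_l$ for the MSE, or $\nu_l=w_l/M_l$ for the rate. Compute $g=-\nabla f(q)$:
$$g_l=\nu_lK_{ll}-\sum_j\nu_jq_j|K_{jl}|^2.\tag{7}$$

2) Compute the prices $\pi=-c\nabla\phi(q(k))-g$.

3) Update the powers:
$$q_l(k+1)=\Big[\sqrt{\tfrac{cv_l}{\lambda+\pi_l}}-v_l\Big]^+\ \text{(MSE)},\qquad q_l(k+1)=\Big[\tfrac{c}{\lambda+\pi_l}-v_l\Big]^+\ \text{(rate)},$$
where $\lambda>-\min_l\pi_l$ is determined by $\mathbf 1^\top q(k+1)=\bar P$.

On termination, recover $(p,U)$ by Lemma 1.

Each iteration needs one $L\times L$ inversion and one water-filling. Let $d_\phi(y,q)=\phi(y)-\phi(q)-\nabla\phi(q)^\top(y-q)$.

**Theorem 5:** Let the instance belong to $\mathcal C(\chi,\omega)$ with $\Delta\ge0$, and let $q^\star$ minimize $f$ over $\mathcal Q$. For every $q(0)\in\mathcal Q$ and $k\ge1$,
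$$f(q(k))-f(q^\star)\le c\,d_\phi(q^\star,q(0))\min\{1/k,\ (1-\mu)^k\}.$$
If $\Delta>0$ and $q(0)=(\bar P/L)\mathbf 1$, then
$$f(q(k))-f(q^\star)\le\frac\omega\mu(1-\mu)^k.\tag{8}$$

The right side of (8) depends only on $\chi$, $\omega$ and $k$.

## VII. Examples

**Example 1:** Let $h_1=(1,0)^\top$ and $h_2=(1,2)^\top/\sqrt5$. With the fixed beamformers $u_l=h_l$, the condition of [1, Example 2] holds only for $\bar P\le15$. Here $\chi=(1+\sqrt5)/2$. For every $\bar P$, Algorithm 1 therefore solves the joint sum rate problem with equal weights, and the joint MSE problem with $\omega\le17$.

**Example 2:** Let the channels be independent standard complex Gaussian vectors multiplied by arbitrary nonzero path gains, and let $L\to\infty$ with $N/L\to\alpha>1$. After the gains are removed, the condition number tends to $(\sqrt\alpha+1)/(\sqrt\alpha-1)$ [18]. With probability tending to one, (8) then holds for the MSE if $\alpha>\omega$, and for the rate if $\alpha>(1+2\sqrt{2\omega})^2$. We do not claim that these conditions are sharp for random channels.

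## VIII. Conclusion

For linearly independent channels under a total power constraint, we determined which bounds on channel conditioning and weight spread make the two joint problems tractable. Up to the thresholds they are convex in the virtual uplink at every SNR, and beyond them they are NP-hard. We leave multiple power constraints and distributed implementation for future work.

## IX. Appendix

### A. Preliminaries

For positive definite $Y$, we have $1/(Y^{-1})_{ll}=\min\{z^\dagger Yz:z_l=1\}$. Thus (1) gives
$$s_l=\min\Big\{z^\dagger Az+\sum_{j\ne l}q_j|z_j|^2:\ z_l=1\Big\}.\tag{9}$$
Consequently $v_l\le s_l\le A_{ll}$, and
$$\gamma_l(q)\le\gamma_l(tq)\le t\gamma_l(q)\qquad(t\ge1).\tag{10}$$
Differentiating $M_j=1-q_jK_{jj}$ proves (7). Dropping the terms with $j\ne l$ in (7) gives
$$g_l\le\nu_lM_lK_{ll}\le w_lK_{ll}.\tag{11}$$

Put $\kappa=\chi^2$ and $\eta=(\chi-1)^2$. Replacing $(A,q)$ by $(D^{-1/2}AD^{-1/2},D^{-1}q)$ leaves $\gamma$, $f$ and $\phi$ unchanged, and multiplies both $K_{ll}$ and $g_l$ by $D_{ll}$. In proving (2), we may therefore assume
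$$I\preceq A\preceq\kappa I,\qquad\text{so that}\qquad1\le v_l\le s_l\le\kappa.\tag{12}$$
In Appendices B and C, primes denote derivatives in a direction $x\in\mathbb R^L$, and $X=\mathrm{diag}(x)$. Since $(\kappa I+Q)^{-1}\preceq K\preceq(I+Q)^{-1}$, every $Y\succeq0$ satisfies
$$\sum_l\frac{x_l^2Y_{ll}}{q_l+\kappa}\le\mathrm{tr}(YXKX)\le\sum_l\frac{x_l^2Y_{ll}}{q_l+1}.\tag{13}$$

### B. Proof of Theorem 1

Let $W=\mathrm{diag}(w)$ and $C=(WA+AW)/2$. We first prove a quantitative form of Strang's criterion [17].

For a unit vector $z$, put $a=z^\dagger Az$ and $b=z^\dagger Wz$. From $(A-I)(\kappa I-A)\succeq0$,
$$\|Az-az\|^2\le(\kappa-a)(a-1)\le a^2\frac{(\kappa-1)^2}{4\kappa}.$$
Likewise, $\|Wz-bz\|^2\le b^2(\omega-1)^2/(4\omega)$. Hence
$$z^\dagger Cz=ab+\mathrm{Re}\,(Wz-bz)^\dagger(Az-az)\ge ab\Delta\ge\bar w\Delta/\omega .$$

By (1), $f=\mathrm{tr}(CK)$. With $S=KCK\succeq0$, differentiation gives $g_l=S_{ll}$ and $f''=2\,\mathrm{tr}(SXKX)$. The bound on $C$, together with (11) and (12), gives
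$$\frac{\bar w\Delta}{\omega(q_l+\kappa)^2}\le S_{ll}\le\frac{w_ls_l}{(q_l+s_l)^2}\le\frac{\kappa\bar w}{(q_l+v_l)^2}.$$
Now $\phi''=2\sum_lv_lx_l^2/(q_l+v_l)^3$, and (12) implies
$$\frac1{(q_l+\kappa)^3}\ge\frac{v_l}{\kappa^3(q_l+v_l)^3},\qquad\frac1{q_l+1}\le\frac{v_l}{q_l+v_l}.$$
Applying (13) with $Y=S$ yields $\frac{\bar w\Delta}{\omega\kappa^3}\phi''\le f''\le\kappa\bar w\phi''$, which implies (2). ∎

### C. Proof of Theorem 3

Let $r_l=Ke_l-K_{ll}e_l$ be the $l$th column of $K$ with its diagonal entry set to zero. The following lemma controls the combined effect of all interferers.

**Lemma 2:** Under (12), the matrix $Z=\eta K-\sum_lq_l(q_l+s_l)r_lr_l^\dagger$ is positive semidefinite, and
$$\mathrm{tr}(ZXKX)\ge\sum_{i\ne j}|K_{ij}|^2|x_ix_j|.\tag{14}$$

*Proof:* For $1\le t\le\kappa$,
$$\eta t-(t-\chi)^2=(t-1)(\kappa-t)\ge0.\tag{15}$$
Thus $(A-\chi I)^2\preceq\eta A$. Given $z\in\mathbb C^L$, put $a=Kz$ and $b=Aa$, so that $z=b+Qa$. Then
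$$z^\dagger Kz=a^\dagger Aa+\sum_lq_l|a_l|^2,\qquad r_l^\dagger z=\frac{s_la_l-b_l}{q_l+s_l}.$$
It follows that $z^\dagger Zz\ge\sum_lT_l$, where
$$T_l=|b_l-\chi a_l|^2+\eta q_l|a_l|^2-\frac{q_l}{q_l+s_l}|b_l-s_la_l|^2 .$$
Write $b_l-s_la_l=(b_l-\chi a_l)+(\chi-s_l)a_l$. The Cauchy–Schwarz inequality gives
$$\frac{q_l}{q_l+s_l}|b_l-s_la_l|^2\le|b_l-\chi a_l|^2+\frac{q_l(\chi-s_l)^2}{s_l}|a_l|^2 .$$
By (15) with $t=s_l$, every $T_l$ is nonnegative. Hence $Z\succeq0$.

Next take $z=e_i$. For $j\ne i$ we have $a_j=K_{ji}$ and $b_j=-q_ja_j$, so
$$T_j=\big(\kappa+(\kappa+1-s_j)q_j\big)|K_{ji}|^2\ge(q_j+\kappa)|K_{ij}|^2 .$$
Therefore $Z_{ii}\ge\sum_{j\ne i}(q_j+\kappa)|K_{ij}|^2$, and (13) gives
$$\mathrm{tr}(ZXKX)\ge\sum_{i\ne j}|K_{ij}|^2x_i^2\,\frac{q_j+\kappa}{q_i+\kappa}.$$
Pairing $(i,j)$ with $(j,i)$ and applying the arithmetic-geometric mean inequality proves (14). ∎

We now prove the theorem. Its hypothesis implies $\eta\le1/2$ and $\kappa<3$. Define
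$$\alpha_l=r_l^\dagger Xr_l=\sum_{j\ne l}|K_{lj}|^2x_j,\qquad\beta_l=r_l^\dagger XKXr_l\ge0,\qquad\theta_l=\frac{q_l}{M_l}=\frac{q_l(q_l+s_l)}{s_l}.$$
We have $K'=-KXK$ and $K''=2KXKXK$, where
$$(KXK)_{ll}=K_{ll}^2x_l+\alpha_l,\qquad(KXKXK)_{ll}=K_{ll}^3x_l^2+2K_{ll}x_l\alpha_l+\beta_l .$$
Differentiating $M_l=1-q_lK_{ll}$ therefore gives
$$\frac{M_l'}{M_l}=-K_{ll}x_l+\theta_l\alpha_l,\qquad\frac{M_l''}{M_l}=2K_{ll}^2x_l^2+2(1-\theta_lK_{ll})x_l\alpha_l-2\theta_l\beta_l .$$
Hence
$$(\log M_l)''=K_{ll}^2x_l^2+2x_l\alpha_l-2\theta_l\beta_l-\theta_l^2\alpha_l^2.\tag{16}$$

*Lower bound.* By Cauchy–Schwarz,
$$\alpha_l^2\le(r_l^\dagger K^{-1}r_l)\beta_l=K_{ll}^2(A_{ll}-s_l)\beta_l .$$
Since $A+\kappa A^{-1}\preceq(\kappa+1)I$ and $(A^{-1})_{ll}=1/v_l\ge1/s_l$,
$$A_{ll}-s_l\le\frac{(s_l-1)(\kappa-s_l)}{s_l}\le2(s_l-1).$$
Also $\theta_lK_{ll}^2\le1$. Combining these bounds,
$$2\theta_l\beta_l+\theta_l^2\alpha_l^2\le2s_l\theta_l\beta_l=2q_l(q_l+s_l)\beta_l .$$
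By the definition of $Z$,
$$\sum_lq_l(q_l+s_l)\beta_l=\eta\sum_{i,j}|K_{ij}|^2x_ix_j-\mathrm{tr}(ZXKX).$$
Multiply (16) by $w_l$, replace $w_l$ by $\bar w$ in the last two terms, sum over $l$, and apply (14). This gives
$$f''\ge\sum_l(w_l-2\eta\bar w)K_{ll}^2x_l^2+\sum_{i\ne j}|K_{ij}|^2\Big[(w_i+w_j-2\eta\bar w)x_ix_j+2\bar w|x_ix_j|\Big].$$
Each bracket is nonnegative, because $|w_i+w_j-2\eta\bar w|\le2\bar w$. Moreover, $w_l-2\eta\bar w\ge\bar w\Delta/\omega$ and $K_{ll}\ge1/(\kappa(q_l+v_l))$. Since $\phi''=\sum_lx_l^2/(q_l+v_l)^2$, we obtain $f''\ge\frac{\bar w\Delta}{\omega\kappa^2}\phi''\ge\mu c\,\phi''$.

*Upper bound.* Drop the last two terms of (16), and apply (13) with $Y=K$ and with $|x_l|$ in place of $x_l$:
$$f''\le2\bar w\sum_{i,j}|K_{ij}|^2|x_ix_j|\le2\bar w\sum_l\frac{x_l^2K_{ll}}{q_l+1}\le2\kappa\bar w\,\phi''.\qquad∎$$

### D. A construction used in both reductions

Deciding whether a cubic graph has an independent set of a given size is NP-hard [19]. Taking complements, the same holds for cliques in regular graphs. Let the graph have $n$ vertices and adjacency matrix $E$, and put
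$$\delta=n^{-4},\qquad\Gamma=\delta^{-6}.$$
Constants, including those in $O(\cdot)$, depend only on $(\chi,\omega)$. We may assume that $n$ is sufficiently large.

Each vertex becomes a cluster of a constant number of users, each designated *weak* or *strong*. We will specify a rational positive definite matrix $\hat A$ whose eigenvalues lie between two positive constants.

A rational matrix $\hat H$ with $\hat H^\top\hat H=\hat A^{-1}$ can be found in polynomial time. Indeed, Gaussian elimination gives a rational decomposition $\hat A^{-1}=\sum_id_i\ell_i\ell_i^\top$ with $d_i>0$. Writing $d_i=ab/b^2$ with positive integers $a,b$, and expanding $ab$ in binary, expresses $d_i$ as a sum of polynomially many rational squares. Each square supplies one row of $\hat H$.

We obtain $H$ by multiplying the columns of the strong users by $\sqrt\Gamma=n^{12}$. This does not affect membership in $\mathcal C(\chi,\omega)$. The uplink SIRs are those of $\hat A$ with the strong users' powers multiplied by $\Gamma$. We will have $\bar P=O(n)$, so all SNRs are polynomially bounded.

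Both reductions use constant, unnormalized weights and produce a gap of order $\delta^2$. After the weights are normalized, the gap has order $n^{-9}$. This exceeds any fixed multiple of $L^{-10}$ for large $n$.

### E. Proof of Theorem 2

*The instance.* Choose a rational $\sigma\in(1,\sqrt\omega\,]$ with $(\sigma+1)/(\sigma-1)<\chi$. Each cluster consists of a strong user of weight $1$ followed by a weak user of weight $\sigma^2$. Put
$$\rho=\frac{2\sigma}{1+\sigma^2},\quad A_0=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix},\quad W_0=\mathrm{diag}(1,\sigma^2),\quad T=\mathrm{diag}(1,-\sigma),\quad x^*=\sigma\rho-1>0 .$$
For a cubic graph and a rational constant $\tau$ chosen below, let
$$\hat A=I\otimes A_0+\delta E\otimes T+\delta^2\tau I\otimes e_1e_1^\top,\qquad\bar P=nx^*+\delta^3 .$$
The eigenvalue ratio of $A_0$ is $((\sigma+1)/(\sigma-1))^2<\chi^2$. The instance thus lies in $\mathcal C(\chi,\omega)$ for large $n$.

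*Expansion of the objective.* Let $y_j$ and $x_j$ be the strong and weak powers in cluster $j$. Block inversion gives
$$K_j:=\big(A_0+\mathrm{diag}(\Gamma y_j,x_j)\big)^{-1}=\frac{e_2e_2^\top}{1+x_j}+\frac{z_j}{d(x_j)}\,b(x_j)b(x_j)^\top,\tag{17}$$
where
$$b(x)=\Big(1,\frac{-\rho}{1+x}\Big)^\top,\qquad d(x)=1-\frac{\rho^2}{1+x},\qquad z_j=\frac{d(x_j)}{\Gamma y_j+d(x_j)}.$$
The right side of (17) is bounded and Lipschitz in $(x_j,z_j)\in[0,\infty)\times[0,1]$.

With $a=(1,\sigma)^\top$, we have $(W_0A_0+A_0W_0)/2=aa^\top$. Hence $f=\mathrm{tr}(CK)$, where $K$ is formed from $\hat A$ and
$$C=I\otimes aa^\top+\delta E\otimes W_0T+\delta^2\tau I\otimes e_1e_1^\top .$$
Expand $K$ in a Neumann series about the block diagonal matrix with blocks $K_j$. The first-order terms of $f$ vanish because $E$ has zero diagonal. Uniformly in the powers,
$$f=\sum_ja^\top K_ja+\delta^2\Psi(x,z)+O(n\delta^3),\tag{18}$$
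where
$$\Psi=\sum_{i,j}E_{ij}\big[a^\top K_iTK_jTK_ia-\mathrm{tr}(W_0TK_jTK_i)\big]+\tau\sum_j\big[e_1^\top K_je_1-(e_1^\top K_ja)^2\big].$$

Suppose that $x=x^*\mathbf 1$. Then $b=(1,-1/\sigma)^\top$ is orthogonal to $a$, and $d=x^*$. Thus $K_ja=\sigma e_2/(1+x^*)$ does not depend on $z_j$. The first bracket is affine in each of $z_i$ and $z_j$, and its coefficient of $z_iz_j$ is
$$-\frac{(b^\top W_0Tb)(b^\top Tb)}{d^2}=\frac{(\sigma-1)^2}{\sigma d^2}=:\frac\alpha2>0 .$$
The second bracket equals $z_j/d$. Since the graph is cubic, all $z_j$ have the same linear coefficient. We can therefore choose a rational $\tau$, independent of the graph, such that
$$\Psi(x^*\mathbf 1,z)=\alpha_0n+\alpha\Big(\sum_{i<j}E_{ij}z_iz_j-\sum_jz_j\Big)$$
for a rational constant $\alpha_0$.

The minimum of the expression in parentheses over $[0,1]^n$ is $-\iota$, where $\iota$ is the independence number [20]. Indeed, the expression is multilinear, and a vertex set $\mathcal S$ spanning $e(\mathcal S)$ edges contains an independent set of size at least $|\mathcal S|-e(\mathcal S)$.

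*The optimal value.* Let $f_0=n\sigma^2/(1+x^*)$. Take $x=x^*\mathbf 1$, with $y_j=0$ on a maximum independent set and $y_j=\delta^5$ elsewhere. Then $z_j=1$ or $z_j\le\delta$, respectively. The total power is at most $\bar P$, so (10) and (18) give
$$\min f\le f_0+\delta^2(\alpha_0n-\alpha\iota)+O(n\delta^3).\tag{19}$$

For the lower bound, put $\lambda=\sigma^2/(1+x^*)^2$. By (17),
$$a^\top K_ja\ge\frac{\sigma^2}{1+x_j}=\frac{\sigma^2}{1+x^*}-\lambda(x_j-x^*)+\lambda\frac{(x_j-x^*)^2}{1+x_j}.$$
Since $\sum_j(x_j-x^*)\le\delta^3$, every feasible point satisfies
$$f\ge f_0+\lambda\sum_j\frac{(x_j-x^*)^2}{1+x_j}+\delta^2\Psi(x,z)-O(n\delta^3).$$
Because $|\Psi|=O(n)$, comparison with (19) shows that an optimum has $|x_j-x^*|=O(\sqrt n\,\delta)$ for all $j$. Replacing $x$ by $x^*\mathbf 1$ then changes $\Psi$ by $O(n^{3/2}\delta)$. Hence
$$\min f=f_0+\delta^2\big(\alpha_0n-\alpha\iota+O(1/n)\big),$$
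and an approximation of the stated accuracy determines $\iota$. ∎

### F. Proof of Theorem 4

By decreasing the parameters, we may assume that $\omega$ is rational and $1+1/\sqrt{2\omega}<\chi<2$.

*One cluster.* Choose rationals $a\in(0,1)$ and $b>0$ with
$$\frac1{1-a^2}+b^2<\chi^2,\qquad2\omega a^2b^2>1 .$$
They exist because both strict inequalities hold at $a^2=1-1/\chi_0$ and $b^2=\chi_0^2-\chi_0$, for any $\chi_0$ strictly between the threshold and $\chi$. Choose a perfect square $m$ so large that $\rho=a^2b^2/(m+b^2)$ satisfies $2\omega m\rho>1$. Note that $\rho<1$.

Each cluster has one weak user of weight $1$ followed by $m$ strong users of weight $\omega$. Put
$$D_0=\mathrm{diag}(1-a^2,1,\dots,1),\qquad\xi=(a,b/\sqrt m,\dots,b/\sqrt m)^\top,\qquad A_0=D_0+\xi\xi^\top .$$
The eigenvalues of $D_0^{-1/2}A_0D_0^{-1/2}$ are $1$ and $1/(1-a^2)+b^2<\chi^2$. Define
$$\psi(x)=\log(1+x)-\omega m\log\Big(1-\frac\rho{1+x}\Big).$$
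The function
$$(1+x)^2\psi''(x)=\omega m\Big(1-\frac\rho{1+x}\Big)^{-2}-\omega m-1$$
decreases strictly on $[0,\infty)$. It is at least $2\omega m\rho-1>0$ at zero and tends to $-1$. Thus $\psi$ is first strictly convex and then strictly concave. Also, $\psi(x)\to\infty$ and $\psi(x)/x\to0$.

It follows that $\lambda=\sup_{x>0}(\psi(x)-\psi(0))/x$ exceeds $\max\{0,\psi'(0)\}$ and is attained. At a maximizer $x^*$, the derivative $\psi'(x^*)$ equals the chord slope $\lambda$. This is possible only beyond the inflection point, so $x^*$ is unique and $\psi''(x^*)<0$.

Let $y^*=\omega/\lambda$, and define
$$\Lambda(x)=\psi(0)+\lambda x-\psi(x),\qquad\Lambda_1(y)=\lambda(y-y^*)-\omega\log(y/y^*).$$
These functions are nonnegative and tend to infinity as their arguments grow. Their zeros are $\{0,x^*\}$ and $\{y^*\}$, and $\Lambda'(0)$, $\Lambda''(x^*)$ and $\Lambda_1''(y^*)$ are positive. Hence, for a constant $c_0>0$,
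$$\Lambda(x)\ge c_0\min\{1,x^2,(x-x^*)^2\},\qquad\Lambda_1(y)\ge c_0\min\{1,(y-y^*)^2\}.\tag{20}$$

*The instance.* Given a regular graph and a clique size $k\le n$, let
$$\hat A=I\otimes A_0+\delta E\otimes e_1e_1^\top,\qquad\bar P=kx^*+nmy^* .$$
We round $\bar P$ at the end. Since $\|\delta E\|\le n\delta$, the instance lies in $\mathcal C(\chi,\omega)$ for large $n$. Write $x_j$ for the weak powers, $y_l$ for the strong powers, and $R=-f$.

*The strong powers are bounded below at an optimum.* Under (12), we have $\theta_j\le q_j(q_j+s_j)$, and $Z_{ll}\ge0$ by Lemma 2. For a strong user $l$, (7) thus gives
$$g_l=\omega K_{ll}-\sum_{j\ne l}w_j\theta_j|K_{jl}|^2\ge\omega(1-\eta)K_{ll}.$$
This inequality is invariant under diagonal scaling, so it holds for the actual channel $H$.

At an optimum, choose a user $i$ with power at least $\bar P/L$. Optimality and (11) give $g_l\le g_i\le\omega L/\bar P$. Since $K_{ll}\ge1/(y_l+A_{ll})$ and $A_{ll}=O(1/\Gamma)$,
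$$y_l\ge(1-\eta)\bar P/L-O(1/\Gamma).$$
Here $\eta<1$ and $\bar P/L\ge y^*/2$. We may therefore restrict attention to $y_l\ge y_0$, for a constant $y_0\in(0,y^*)$.

*Expansion of the objective.* Apply (9) to $\hat A$, with the powers $x_j$ and $\Gamma y_l$. For any user, the minimum is $O(1)$. The minimizing vector thus has norm $O(1)$, and its entries at the other strong users have joint norm $O(\Gamma^{-1/2})=O(\delta^3)$. Forcing those entries to vanish changes the minimum by $O(\delta^3)$.

The restricted minima are Schur complements. For the weak user of cluster $j$, the value is
$$t_j=\frac1{[(I+\mathrm{diag}(x)+\delta E)^{-1}]_{jj}}-x_j=1-\delta^2\sum_i\frac{E_{ij}}{1+x_i}+O(n^2\delta^3).$$
For each strong user of that cluster, it is $(1+b^2/m)\big(1-\rho/(x_j+t_j)\big)$. Therefore
$$R=\omega\sum_l\log\frac{\Gamma y_l}{1+b^2/m}+\sum_j\big[\psi(x_j+t_j-1)-\log t_j\big]+O(n\delta^3).$$
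Both $\psi'$ and $\psi''$ are bounded on $[-(1-\rho)/2,\infty)$. Expanding in $t_j-1$ and using $\sum_jx_j+\sum_ly_l=\bar P$, we obtain, uniformly,
$$R=R_0-\sum_j\Lambda(x_j)-\sum_l\Lambda_1(y_l)+\delta^2\Psi(x)+O(n^3\delta^3),\tag{21}$$
where
$$\Psi(x)=\sum_{i,j}E_{ij}\frac{1-\psi'(x_j)}{1+x_i},\qquad R_0=nm\omega\log\frac{\Gamma y^*}{1+b^2/m}+(n-k)\psi(0)+k\psi(x^*).$$

*The optimal value.* For any set $\mathcal S$ of $k$ vertices, the point $x=x^*\mathbf 1_{\mathcal S}$, $y=y^*\mathbf 1$ is feasible and makes both penalty sums in (21) zero. Since $|\Psi|=O(n^2)$, these sums are $O(n^2\delta^2)$ at an optimum.

By (20), each optimal $x_j$ is within $O(n\delta)$ of $0$ or $x^*$, and each optimal $y_l$ is within $O(n\delta)$ of $y^*$. As $n^2\delta\to0$, the power constraint forces exactly $k$ of the $x_j$ to be near $x^*$. Rounding $x$ changes $\Psi$ by $O(n^3\delta)$. Thus
$$\max R=R_0+\delta^2\Big(\max_{|\mathcal S|=k}\Psi(x^*\mathbf 1_{\mathcal S})+O(1/n)\Big).$$
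Since the graph is regular,
$$\Psi(x^*\mathbf 1_{\mathcal S})=\Psi_0+\frac{2x^*(\lambda-\psi'(0))}{1+x^*}\,e(\mathcal S),$$
where $e(\mathcal S)$ counts the edges inside $\mathcal S$, and $\Psi_0$ depends only on $n$, $k$ and the degree. The coefficient of $e(\mathcal S)$ is a positive constant. The optimal value therefore decides whether some $\mathcal S$ has $\binom k2$ edges.

Finally, $x^*$ is a simple root of $\psi(x)-\psi(0)-x\psi'(x)$. Bisection computes it, and hence $\lambda$, $\bar P$, $R_0$ and $\Psi_0$, within $\delta^3$ in polynomial time. By (10), replacing $\bar P$ by such a rational approximation changes the optimum by $O(\delta^3)$, which preserves the gap. ∎

### G. Proof of Corollary 1

Let $\hat W=[\hat w_1\ \cdots\ \hat w_L]$ be a local optimum with SIR vector $\bar\gamma$. Then $\bar\gamma\ne0$, since otherwise a small feasible perturbation would improve it. Rotate phases so that $h_l^\dagger\hat w_l\ge0$. The precoders for which each $h_l^\dagger\hat w_l$ is real and
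$$h_l^\dagger\hat w_l\ge\Big(\bar\gamma_l\big(1+\textstyle\sum_{j\ne l}|h_l^\dagger\hat w_j|^2\big)\Big)^{1/2}\quad\forall\,l$$
form a convex set. It contains $\hat W$ and, for some $q\in\mathcal Q$, the precoder $\hat W(q)$ of Lemma 1.

If these two precoders differed, every interior point of the segment joining them would have power below $\bar P$. Slightly scaling up such points would give strict improvements arbitrarily close to $\hat W$. Hence $\hat W=\hat W(q)$. The map $q\mapsto\hat W(q)$ is continuous, so $q$ is a local minimizer of the convex function $f$ on $\mathcal Q$. By Lemma 1, $\hat W$ is globally optimal.

At rational points of $\mathcal Q$, the gradient (7) can be computed exactly, and $f$ to any precision, in polynomial time. The bounds $|K_{ij}|\le\|H\|^2$ and $1/M_l\le1+\bar P\|H\|^2$ show that $f$ and $\nabla f$ are bounded by numbers of polynomial bit length. A truncation of the epigraph of $f$ over $\mathcal Q$ is thus a convex body, within its affine hull, with known inner and outer radii and a polynomial-time weak separation oracle. The ellipsoid method optimizes a linear function over such a body in time polynomial in the input size and $\log(1/\epsilon)$ [21, Ch. 4]. ∎

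### H. Proof of Theorem 5

The first part follows the argument of [15], [16]. By the KKT conditions, $q^+=q(k+1)$ minimizes $-g^\top y+c\,d_\phi(y,q)$ over $y\in\mathcal Q$, where $q=q(k)$. For every $y\in\mathcal Q$,
$$\begin{aligned}
f(q^+)&\le f(q)-g^\top(q^+-q)+c\,d_\phi(q^+,q)\\
&\le f(q)-g^\top(y-q)+c\,d_\phi(y,q)-c\,d_\phi(y,q^+)\\
&\le f(y)+(1-\mu)c\,d_\phi(y,q)-c\,d_\phi(y,q^+).
\end{aligned}$$
The first and third inequalities follow by integrating (2). The second is the first-order optimality condition for $q^+$.

Taking $y=q$ shows that $f(q(k))$ is nonincreasing. Taking $y=q^\star$ shows that $d_\phi(q^\star,q(k))$ contracts by the factor $1-\mu$, which gives the geometric bound. Summing the same inequalities gives the $1/k$ bound.

For (8), let $g=-\nabla f(q(0))$. By (10), $g^\top q(0)\ge0$. By (1) and (11), $g_l\le\bar wL/\bar P$. The lower bound in (2) now gives
$$\mu c\,d_\phi(q^\star,q(0))\le f(q^\star)-f(q(0))+g^\top(q^\star-q(0))\le g^\top q^\star\le L\bar w\le\omega .$$
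Substituting this in the geometric bound proves (8). ∎

## References

[1] C. W. Tan, M. Chiang, and R. Srikant. Maximizing sum rate and minimizing MSE on multiuser downlink: Optimality, fast algorithms and equivalence via max-min SIR. *IEEE Trans. on Signal Processing*, 59(12), 2011. Statement numbers refer to the preprint.

[2] L. Zheng and C. W. Tan. Maximizing sum rates in cognitive radio networks: Convex relaxation and global optimization algorithms. *IEEE Journal on Selected Areas in Communications*, 32(3), 2014.

[3] R. L. G. Cavalcante, T. Piotrowski, and S. Stanczak. Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks. arXiv:2507.23707.

[4] H. Kuroda and R. L. G. Cavalcante. Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets. arXiv:2602.21592.

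[5] S. S. Christensen, R. Agarwal, E. de Carvalho, and J. M. Cioffi. Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design. *IEEE Trans. on Wireless Communications*, 7(12), 2008.

[6] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He. An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel. *IEEE Trans. on Signal Processing*, 59(9), 2011.

[7] M. Shao, W.-K. Ma, Y.-F. Liu, and M. Xu. First-order methods for multiuser MISO sum-rate maximization: Part I. arXiv:2612.45883.

[8] S. K. Joshi, P. C. Weeraddana, M. Codreanu, and M. Latva-aho. Weighted sum-rate maximization for MISO downlink cellular networks via branch and bound. *IEEE Trans. on Signal Processing*, 60(4), 2012.

[9] M. Schubert, S. Shi, E. A. Jorswieck, and H. Boche. Downlink sum-MSE transceiver optimization for linear multi-user MIMO systems. *Proc. of Asilomar Conference*, 2005.

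[10] R. Hunger and M. Joham. On the convexity of the MSE region of single-antenna users. arXiv:0804.0337.

[11] Z.-Q. Luo and S. Zhang. Dynamic spectrum management: Complexity and duality. *IEEE Journal of Selected Topics in Signal Processing*, 2(1), 2008.

[12] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo. Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms. *IEEE Trans. on Signal Processing*, 59(3), 2011.

[13] P. Viswanath and D. N. C. Tse. Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality. *IEEE Trans. on Information Theory*, 49(8), 2003.

[14] M. Schubert and H. Boche. Solution of the multiuser downlink beamforming problem with individual SINR constraints. *IEEE Trans. on Vehicular Technology*, 53(1), 2004.

[15] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 42(2), 2017.

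[16] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optimization*, 28(1), 2018.

[17] W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 69(1), 1962.

[18] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

[19] B. Mohar. Face covers and the genus problem for apex graphs. *Journal of Combinatorial Theory, Series B*, 82(1), 2001.

[20] J. Abello, S. Butenko, P. M. Pardalos, and M. G. C. Resende. Finding independent sets in a graph using continuous multivariable polynomial formulations. *Journal of Global Optimization*, 21, 2001.

[21] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
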